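# Polynomial Bounds for Identifying the Trade-off Spectrum in Capacitated Facility Location under Separable Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the total effort needed to compute the spectrum of the trade-off (TRO) model for capacitated facility location, which weighs the sample average of the operating cost against its worst-case expectation. Tsang and Shehadeh proved that their Spectrum Search Algorithm and its column-and-constraint generation subroutine terminate finitely. We obtain polynomial bounds by halving the solver tolerance and replacing the subroutine. Suppose that demand lies in a box and that the ambiguity set is given by additively separable, piecewise linear or quadratic moment functions. Mean–variance sets and the type-1 ($\ell_1$) and type-2 ($\ell_2$) Wasserstein balls are examples. Let $\kappa\ge2$ bound the largest unit penalty times the largest total demand, divided by the optimal value. Then $O(\varepsilon^{-1}\log\kappa)$ mixed-integer linear or second-order cone programs certify the whole spectrum to a relative gap $\varepsilon>0$. Each has size polynomial in the instance dimensions, $\log\kappa$, and $1/\varepsilon$, and adds no integer variables. The proof represents the worst-case cost exactly by flows over time and discretizes them on a short geometric grid. We also show that both loops of the original method can take exponentially many iterations, and that one nonseparable moment constraint makes the task $\Sigma_2^p$-hard.

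**Keywords:** Facility location, distributionally robust optimization, parametric optimization, flows over time

## 1. Introduction

In this paper, we bound the work needed to compute the range of decisions, from optimistic to pessimistic, in a capacitated fixed charge facility location problem (CFLP) with random demand. A planner opens facilities, observes demand, and then pays for transportation and shortages. The trade-off model for this problem (TRO-CFLP) gives weight $1-\theta$ to the sample average of this cost and weight $\theta$ to its worst-case expectation over an ambiguity set. The optimal decisions for $\theta\in[0,1]$ form the *spectrum*.

Tsang and Shehadeh (n.d.), hereafter TS, compute the spectrum with two nested loops. The outer loop, their Spectrum Search Algorithm, selects values of $\theta$. The inner loop, a hybrid column-and-constraint generation (hC&CG) algorithm, solves the model for one value by alternating between two mixed-integer programs. Their Theorems 3 and 4 state that these loops terminate finitely. The first proof counts feasible location decisions. The second counts dual vertices or uses a volume argument. All of these counts are exponential.

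We ask whether the whole spectrum can be certified by polynomially many programs of polynomial size. The answer is yes for a large class of ambiguity sets, although the original method does not achieve it.

### 1.1. Contributions

- **Polynomial total effort (Theorem 1).** Assume that the optimal value is bounded away from zero, as measured by the ratio $\kappa$ of Assumption 1. With solver gap $\varepsilon/2$, Spectrum Search needs $O(\varepsilon^{-1}\log\kappa)$ solves for any ambiguity set on a box. For separable sets with piecewise linear or quadratic moment functions, each solve is one explicit program of size polynomial in the dimensions, $\log\kappa$, and $1/\varepsilon$. No cuts are generated. First-stage decisions may be continuous or mixed-integer, an extension that TS left open.

- **A compact reformulation (Propositions 1–3).** For separable sets, the worst-case expected recourse cost equals the value of a problem of flows over time, in which the flows do not adapt to demand. One grid with $O(\varepsilon^{-2}\log^2(|J|\kappa/\varepsilon))$ cells, where $J$ is the customer set, approximates this problem for all location decisions at once. This is the main new ingredient.

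- **Limits (Theorems 2 and 3).** With the solver gap used by TS, the outer loop can need exponentially many solves. On a mean–variance instance, hC&CG and the other three decomposition methods of TS need exponentially many iterations to reach a 2% gap, whichever cuts they choose. Without separability, the task is $\Sigma_2^p$-hard at inverse-polynomial accuracy.

### 1.2. Structure of the Paper

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the reformulation, Section 5 the main theorem, and Section 6 the lower bounds. Section 7 concludes. All proofs are in Appendix A.

## 2. Relevant Literature

Tsang and Shehadeh (2025) developed the general TRO framework. Computing its spectrum is a one-parameter optimization problem, and Spectrum Search is related to the method of Eisner and Severance (1976) and to sandwich algorithms (Rote, 1992). For related rules, polynomially many solves suffice when the solver is more accurate than the target (Daskalakis et al., 2013; Bazgan et al., 2022; Nemesch et al., 2026). Theorem 1(a) is a bound of this known type for the rule of TS, and we do not claim that its order is best possible. These studies treat the solver as a black box, so they do not bound the inner loop.

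The closest work on the inner problem is Long et al. (2024). They use supermodularity to find an explicit worst-case distribution when means, supports, and bounds on mean absolute deviations are given, and they apply it to facility location. Their approach already gives compact formulations for the two sets in the experiments of TS. It relies on one distribution being worst for every first-stage decision. This fails already for mean–variance sets, as the instance in Appendix A.5 shows.

Chen et al. (2022) study robust bounds for optimization problems with given marginals and identify sublattices as a tractable case. Natarajan et al. (2023) evaluate worst-case expectations by submodular minimization. The comonotone rearrangement in our proof of Proposition 1 comes from this line of work and goes back to Lorentz (1953).

For two-stage Wasserstein models, the general reformulation of Mohajerin Esfahani and Kuhn (2018) enumerates dual vertices. Hanasusanto and Kuhn (2018) obtain copositive programs for type-2 balls, and linear programs for type-1 balls without support constraints. Saif and Delage (2021) solve the Wasserstein CFLP by column-and-constraint generation. To our knowledge, no formulation with the size and guarantee of Proposition 3 was known for the CFLP under mean–variance ambiguity or these Wasserstein balls on a box.

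Flows over time are due to Ford and Fulkerson (1958). We borrow the ideas of averaging a flow and using a geometric time grid from Fleischer and Skutella (2007).

## 3. Problem Setting

Site $i\in I$ has fixed cost $c_i^{\rm f}\ge0$ and capacity $C_i\ge0$. Serving customer $j\in J$ from site $i$ costs $t_{ij}\ge0$ per unit, and unmet demand costs $c_j^{\rm u}>\max_i t_{ij}$ per unit. The decision $o$ lies in a nonempty compact set $\mathcal O\subset\mathbb R_+^I$. TS take $\mathcal O\subseteq\{0,1\}^I$. Demand lies in a box $\mathcal S=\prod_j[\underline d_j,\overline d_j]\subset\mathbb R_+^J$. The recourse cost is

$$
Q(o,d)=\min_{x,u\ge0}\Big\{\sum_{i,j}t_{ij}x_{ij}+\sum_jc_j^{\rm u}u_j\ :\ \sum_jx_{ij}\le C_io_i\ \ \forall i,\quad \sum_ix_{ij}+u_j\ge d_j\ \ \forall j\Big\}. \tag{1}
$$

Let $\mathcal W=\prod_j[0,c_j^{\rm u}]$ and $p_i(w)=\max_j(w_j-t_{ij})^+$. Linear programming duality gives

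$$
Q(o,d)=\max_{w\in\mathcal W}\Big\{w^\top d-\sum_iC_io_i\,p_i(w)\Big\}. \tag{2}
$$

Let $\widehat{\mathbb P}_N$ be the empirical distribution of $\widehat d^1,\dots,\widehat d^N\in\mathcal S$, and let $\mathcal F$ be a nonempty set of distributions on $\mathcal S$. Write $W(o)=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(o,d)]$. The TRO-CFLP is

$$
v^\star(\theta)=\min_{o\in\mathcal O}f(o;\theta),\qquad f(o;\theta)=(c^{\rm f})^\top o+(1-\theta)\,\mathbb E_{\widehat{\mathbb P}_N}[Q(o,d)]+\theta\,W(o).
$$

The function $v^\star$ is concave. Put $\bar c=\max_jc_j^{\rm u}$ and $D=\sum_j\overline d_j$, so that $0\le Q\le\bar cD$ on $\mathcal S$. Logarithms are natural.

**Assumption 1.** A number $\kappa\ge2$ is known such that $0<\bar cD\le\kappa\,v^\star(\theta)$ for all $\theta\in[0,1]$.

For example, suppose that decisions are binary, fixed costs are positive, some sample is nonzero, and $\widehat{\mathbb P}_N\in\mathcal F$. Then $v^\star\ge\min\{\min_ic_i^{\rm f},\ \mathbb E_{\widehat{\mathbb P}_N}[(c^{\rm u})^\top d]\}$. For rational data, $\log\kappa$ can therefore be taken polynomial in the input length.

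**Definition 1.** Fix weights $\pi_1,\dots,\pi_R>0$ with sum one, closed boxes $\mathcal S^r=\prod_j\mathcal S_j^r\subseteq\mathcal S$, continuous functions $h_{kj}^r:\mathcal S_j^r\to\mathbb R$, and $\sigma\in\mathbb R^K$. Let $\mathbb F$ be the set of tuples $(\mathbb P_1,\dots,\mathbb P_R)$, with $\mathbb P_r$ a distribution on $\mathcal S^r$, such that

$$
\sum_r\pi_r\,\mathbb E_{\mathbb P_r}\Big[\sum_jh_{kj}^r(d_j)\Big]\le\sigma_k,\qquad k=1,\dots,K.
$$

A nonempty set of the form $\mathcal F=\{\sum_r\pi_r\mathbb P_r:(\mathbb P_r)\in\mathbb F\}$ is *separable*. It is *piecewise linear (quadratic) with $q$ pieces* if each $\mathcal S_j^r$ is a union of at most $q$ closed intervals on each of which all $h_{kj}^r$ are polynomials of degree at most one (two).

The case $R=1$ covers every moment set of TS whose moment functions are additively separable, since an equality is a pair of inequalities. Convexity is not required, and a constraint may involve several customers. Taking $R=N$, $\pi_r=1/N$, $\mathcal S^r=\mathcal S$, $K=1$, and $h^r_{1j}(z)=|z-\widehat d_j^r|^p$ gives the type-$p$ Wasserstein ball around $\widehat{\mathbb P}_N$ for the $\ell_p$ norm.

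## 4. Reformulation of the TRO-CFLP Model

We first represent $W$ exactly (Section 4.1), then discretize the representation (Section 4.2), and finally write it as a finite program (Section 4.3).

### 4.1. Shipping Schedules

We read $t_{ij}$ as a travel time and $c_j^{\rm u}$ as the time horizon of customer $j$. A *schedule* for $o$ is a family $y$ of measurable shipping rates $y_{ij}:[0,\infty)\to\mathbb R_+$ with $\sum_jy_{ij}(s)\le C_io_i$ for all $i$ and $s$. Let $\mathcal Y(o)$ be the set of schedules. A capital letter denotes cumulative shipments: $Y_{ij}(s)=\int_0^sy_{ij}$ for $s\ge0$, and $Y_{ij}(s)=0$ for $s<0$. Define

$$
\psi_j(z;y)=\max_{0\le w\le c_j^{\rm u}}\Big\{wz-\sum_iY_{ij}(w-t_{ij})\Big\}\ \ge0. \tag{3}
$$

This is the largest backlog of customer $j$ when it consumes at rate $z$.

**Proposition 1.** *If $\mathcal F$ is separable, then for every $o\ge0$,*

$$
W(o)=\min_{y^1,\dots,y^R\in\mathcal Y(o)}\ \sup_{(\mathbb P_r)\in\mathbb F}\ \sum_r\pi_r\,\mathbb E_{\mathbb P_r}\Big[\sum_j\psi_j(d_j;y^r)\Big]. \tag{4}
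$$

The integrand in (4) is a sum of univariate functions. Hence no search over demand vectors is needed.

### 4.2. Discretizing the Schedules

A *grid* with $L$ cells is a set $G=\{0=g_0<g_1<\dots<g_L\}$ with $g_L\ge\bar c$. Let $\mathcal Y_G(o)$ consist of the schedules that are constant on each cell $[g_{l-1},g_l)$ and vanish from $g_L$ on.

**Proposition 2.** *Let $o\ge0$ and $y\in\mathcal Y(o)$.*

*(a) Suppose that all $t_{ij}$ and $c_j^{\rm u}$ are integers, and let $G=\{0,1,\dots,\bar c\}$. Some $\widehat y\in\mathcal Y_G(o)$ satisfies $\psi_j(z;\widehat y)\le\psi_j(z;y)$ for all $j$ and $z\ge0$.*

*(b) For arbitrary costs, let $0<a\le1$, $0<\delta\le1/5$, $\Lambda=2\log(|J|/\delta)$, and $0<\eta\le a^2/(8\Lambda)$. Let $g_l=\delta\bar c(1+\eta)^{l-1}$ for $1\le l\le L$, where $L$ is the first index with $g_L\ge\bar c$. Some $\widehat y\in\mathcal Y_G(o)$ satisfies*

$$
\psi_j(z;\widehat y)\le e^{3a}\,\psi_j(z;y)+4\delta\bar c\,z\qquad\text{for all }j\text{ and }z\ge0.
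$$

The grid in (a) can be exponentially long in the input length. The length of the grid in (b) depends on the additive error only through $\log(1/\delta)$, provided $\eta$ is chosen near its upper bound.

The difficulty in (b) comes from travel times that are much shorter than a cell. Averaging over cells then misaligns shipments from different sites. We first mix slightly dilated copies of $y$ so that all rates vary slowly. After that, the misalignment costs only a small fraction of each travel time.

### 4.3. The Finite Program

For a grid $G$, let $B_j$ consist of $0$, $c_j^{\rm u}$, and all points $g_l+t_{ij}$ between them. Then $|B_j|\le|I|L+2$. Define

$$
\begin{aligned}
W_G(o)=\inf\quad&\sigma^\top\gamma+\sum_r\pi_r\sum_j\beta_j^r&&\text{(5a)}\\
\text{s.t.}\quad&\gamma\in\mathbb R_+^K,\quad\beta_j^r\in\mathbb R,\quad y^r\in\mathcal Y_G(o)\qquad\forall r,j,&&\text{(5b)}\\
&\beta_j^r+\sum_iY_{ij}^r(w-t_{ij})+\sum_k\gamma_kh_{kj}^r(z)\ge wz\qquad\forall r,j,\ w\in B_j,\ z\in\mathcal S_j^r.&&\text{(5c)}
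\end{aligned}
$$

Each schedule is stored as its $|I||J|L$ cell values. Constraints (5b) are linear in these values and $o$, and each $Y_{ij}^r(w-t_{ij})$ is linear in them.

**Proposition 3.** *Let $\mathcal F$ be separable and $o\ge0$.*

*(a) Every grid satisfies $W(o)\le W_G(o)$. Equality holds in the setting of Proposition 2(a). For the grid of Proposition 2(b),*

$$
W_G(o)\le e^{3a}\,W(o)+4\delta\bar cD.
$$

*(b) If $\mathcal F$ is piecewise linear (quadratic) with $q$ pieces, then (5c) can be written with $O(qR|I||J|L)$ linear (linear and second-order cone) constraints and auxiliary continuous variables.*

Our program for a fixed $\theta$ is

$$
v_G(\theta)=\inf_{o\in\mathcal O}\Big\{(c^{\rm f})^\top o+\frac{1-\theta}{N}\sum_{n=1}^NQ(o,\widehat d^n)+\theta\,W_G(o)\Big\}. \tag{6}
$$

It is a single minimization over $o$, the variables of $N$ copies of (1), and the variables of (5).

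## 5. The Spectrum Search Algorithm

### 5.1. Steps of the Algorithm

A *solve at $\theta$ with gap $\varepsilon'$* returns a decision $o\in\mathcal O$, upper bounds $\varphi^{\rm SP}\ge\mathbb E_{\widehat{\mathbb P}_N}[Q(o,d)]$ and $\varphi^{\rm DRO}\ge W(o)$, and a number $\underline v$. They must satisfy

$$
(1-\varepsilon')\,\ell(\theta)\le\underline v\le v^\star(\theta),\qquad\text{where }\ \ell(\theta')=(c^{\rm f})^\top o+(1-\theta')\varphi^{\rm SP}+\theta'\varphi^{\rm DRO}. \tag{7}
$$

We always cap both upper bounds at $\bar cD$, which preserves these requirements. Note that $\ell\ge f(o;\cdot)\ge v^\star$ on $[0,1]$.

> **Algorithm 1:** Spectrum Search with target gap $\varepsilon$ and solver gap $\varepsilon'$
>
> 1. Solve at $\theta=0$ and $\theta=1$.
> 2. Let $\widetilde v$ be the minimum of the functions $\ell$ found so far. Let $\widehat v$ be the concave envelope of the linear interpolation of the points $(\theta,\underline v)$. If $\widehat{\mathbb P}_N\in\mathcal F$, the values $\underline v$ may first be replaced by their running maxima in $\theta$.
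> 3. Let $\theta^{\max}$ maximize $(\widetilde v-\widehat v)/\widetilde v$. If the maximum is at most $\varepsilon$, stop. Otherwise solve at $\theta^{\max}$ and return to step 2.

The algorithm of TS is the case $\varepsilon'=\varepsilon$. We have $\widehat v\le v^\star\le\widetilde v$ throughout, because $v^\star$ is concave, and is nondecreasing when $\widehat{\mathbb P}_N\in\mathcal F$. On termination, every $\theta$ therefore has a recorded decision $o$ with $(1-\varepsilon)f(o;\theta)\le v^\star(\theta)$.

### 5.2. Convergence Analysis

**Theorem 1.** *Let $0<\varepsilon<1$, suppose that Assumption 1 holds, and run Algorithm 1 with $\varepsilon'=\varepsilon/2$.*

*(a) For every ambiguity set $\mathcal F$, the algorithm stops after at most $1+10(1+\log\kappa)/\varepsilon$ solves.*

*(b) Let $\mathcal F$ be separable. There is an explicit grid, depending only on $\bar c$, $|J|$, $\kappa$, and $\varepsilon$, with*

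$$
L=O\big(\varepsilon^{-2}\log(\kappa/\varepsilon)\log(|J|\kappa/\varepsilon)\big)
$$

*cells, such that each solve is accomplished by solving (6) once to a relative gap $\varepsilon/4$. If all $t_{ij}$ and $c_j^{\rm u}$ are integers, the uniform grid with $L=\bar c$ also works.*

*(c) If, in addition, $\mathcal F$ is piecewise linear (quadratic) with $q$ pieces, then (6) consists of the condition $o\in\mathcal O$ and $O\big(K+(N+qRL)|I||J|\big)$ continuous variables and linear (linear and second-order cone) constraints.*

Theorem 1 bounds the number and the size of all optimization programs used to compute the spectrum. If $\mathcal O$ is a polytope, these programs are convex. For binary decisions they still contain the deterministic CFLP, so we do not claim polynomial running time. The constant in (b) is large, and the uniform grid is much shorter for integer costs of moderate size.

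## 6. Lower Bounds

### 6.1. The Original Algorithms

We recall the decomposition methods of TS for $\theta=1$ and the mean–variance set defined by $\mathbb E[d_j]=\mu_j$ and $\mathbb E[d_j^2]\le\sigma_j$ for all $j$. Put $m(d)=\sum_j(\rho_jd_j+\gamma_jd_j^2)$. The master problem minimizes

$$
(c^{\rm f})^\top o+\mu^\top\rho+\sigma^\top\gamma+\xi
$$

over $o\in\mathcal O$, $\rho$, $\gamma\ge0$, and $\xi$, subject to cuts of three kinds:

- A *primal cut* for a scenario $d\in\mathcal S$ is $\xi\ge Q(o,d)-m(d)$.
- A *dual cut* for a feasible solution $(w,v)$ of the dual of (1) is $\xi\ge\max_{d\in\mathcal S}\{\sum_iC_iv_io_i+w^\top d-m(d)\}$.
- A *Benders cut* is a dual cut with $d$ fixed to a generated scenario.

Their four methods are primal C&CG, dual C&CG, hC&CG (which uses both primal and dual cuts), and Benders decomposition. In each, an iteration generates at most one scenario and one dual solution. The certified lower bound never exceeds the value of the master problem with all cuts generated so far.

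**Theorem 2.** *Let $n\ge1$.*

*(a) There is an instance with $n$ sites, one customer, one second-moment constraint, and $\log\kappa=O(n)$ with the following property. For every $\varepsilon\in[0,1)$, some valid solver answers force Algorithm 1 with $\varepsilon'=\varepsilon$ to make at least $2^n-1$ solves.*

*(b) There is a mean–variance instance with $n$ customers, $4n$ sites, and integer unit costs at most $26$ with the following property. At $\theta=1$, each of the four methods needs at least $e^{n/8}/2$ iterations to certify a relative gap below $1/46$, however its cuts are chosen.*

On the first instance, Theorem 1 gives $O(n/\varepsilon)$ solves for $\varepsilon>0$. On the second, program (6) is exact with 26 cells. Spectrum Search always solves at $\theta=1$, so (b) also bounds the total work of the original method.

### 6.2. Nonseparable Ambiguity Sets

The general moment class of TS allows any convex continuous moment function. It thus contains the sets

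$$
\mathcal F_\Gamma=\Big\{\mathbb P\text{ on }[0,1]^J:\ \mathbb E_{\mathbb P}\Big[\Big(\sum_jd_j-\Gamma\Big)^+\Big]\le0\Big\}.
$$

**Theorem 3.** *For binary decisions and the sets $\mathcal F_\Gamma$, computing lower and upper bounds on $v^\star(1)$ with relative gap at most $\varepsilon$ is $\Sigma_2^p$-hard. This holds even when the data, $\kappa$, and $1/\varepsilon$ are polynomially bounded integers.*

Consequently, unless $\Sigma_2^p={\rm P}^{\rm NP}$, no polynomial-time procedure with access to a mixed-integer linear solver extends Theorem 1(b)–(c) to the whole class.

## 7. Conclusion

Under Assumption 1 and separable piecewise linear or quadratic ambiguity, the TRO-CFLP spectrum can be certified to any positive gap by polynomially many explicit programs of polynomial size. The original method has no such bound. Our results are theoretical, and we have not compared program (6) with hC&CG numerically. Two questions remain open: whether the dependence on $\log\kappa$ can be removed, and whether similar bounds hold with integer recourse.

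## Appendix A. Mathematical Proofs

We use the following case of the minimax theorem of Sion (1958). Suppose that a function on a product of two convex subsets of topological vector spaces is affine and continuous in each argument separately, and that one of the sets is compact. Then the infimum over one set and the supremum over the other may be interchanged.

### Appendix A.1. Proof of Proposition 1

For $y\in\mathcal Y(o)$ and $w\in\mathcal W$,

$$
\sum_jY_{ij}(w_j-t_{ij})\le\sum_jY_{ij}(p_i(w))\le C_io_i\,p_i(w).
$$

By (2), $Q(o,d)\le\sum_j\psi_j(d_j;y)$ for every $d$. Hence $W(o)$ is at most the right side of (4).

For the converse, let $\mathcal M$ be the convex set of tuples $\mathbb M=(\mathbb M_r)$, where $\mathbb M_r$ is a law of $(d,w)$ on $\mathcal S^r\times\mathcal W$ and the $d$-marginals form an element of $\mathbb F$. Define

$$
\Phi(y^1,\dots,y^R;\mathbb M)=\sum_r\pi_r\,\mathbb E_{\mathbb M_r}\Big[w^\top d-\sum_{i,j}Y_{ij}^r(w_j-t_{ij})\Big].
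$$

The smallest maximizer in (3) is nondecreasing in $z$ and therefore measurable. So the supremum in (4) equals $\sup_{\mathbb M\in\mathcal M}\Phi$. By Fubini's theorem,

$$
\mathbb E_{\mathbb M_r}\big[Y_{ij}^r(w_j-t_{ij})\big]=\int_0^{\bar c}y_{ij}^r(s)\,\mathbb M_r(w_j-t_{ij}>s)\,ds. \tag{A.1}
$$

The restrictions of schedules to $[0,\bar c]$ form a convex, weakly compact subset of $L^2$. By (A.1), $\Phi$ is affine and weakly continuous in the schedules. In particular, the minimum in (4) is attained. The function $\Phi$ is also affine and weakly continuous in $\mathbb M$, since its integrands are continuous on compact sets. By Sion's theorem, it suffices to prove $\min_y\Phi\le W(o)$ for each fixed $\mathbb M$.

By (A.1), the minimum is attained by giving the whole rate $C_io_i$ at time $s$ to a customer that maximizes $\mathbb M_r(w_j-t_{ij}>s)$. Thus

$$
\min_y\Phi=\sum_r\pi_r\Big(\mathbb E_{\mathbb M_r}[w^\top d]-\sum_iC_io_i\int_0^{\bar c}\max_j\mathbb M_r(w_j-t_{ij}>s)\,ds\Big). \tag{A.2}
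$$

Fix $r$ and a uniform variable $U$ on $(0,1)$. Let $d_j'$ and $w_j'$ be the quantile functions of $d_j$ and $w_j$ under $\mathbb M_r$, all evaluated at $U$. This preserves every univariate marginal, and the rearrangement inequality gives $\mathbb E[w_jd_j]\le\mathbb E[w_j'd_j']$.

For fixed $i$ and $s\ge0$, the events $\{w_j'-t_{ij}>s\}$, $j\in J$, are nested. Their largest probability is therefore the probability of their union, which is $\{p_i(w')>s\}$. The integral in (A.2) thus equals $\mathbb E[p_i(w')]$. By (2), the $r$th bracket in (A.2) is at most

$$
\mathbb E\Big[(w')^\top d'-\sum_iC_io_i\,p_i(w')\Big]\le\mathbb E[Q(o,d')].
$$

Membership in $\mathbb F$ depends only on univariate marginals. So the laws of $d'$ for $r=1,\dots,R$ form an element of $\mathbb F$, and $\min_y\Phi\le W(o)$. ∎

### Appendix A.2. Proof of Proposition 2

Averaging a schedule over the cells of a partition gives a schedule. Its cumulative shipments interpolate the original ones linearly between the partition points. Rates after time $\bar c$ do not affect (3).

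**Part (a).** Let $\widehat y$ be the cell average of $y$. For $w\in[0,c_j^{\rm u}]$, let $\widetilde w\in\{\lfloor w\rfloor,\lceil w\rceil\}$ be random with mean $w$. By integrality, $\widetilde w\le c_j^{\rm u}$ and $\widehat Y_{ij}(w-t_{ij})=\mathbb E[Y_{ij}(\widetilde w-t_{ij})]$. Hence

$$
wz-\sum_i\widehat Y_{ij}(w-t_{ij})=\mathbb E\Big[\widetilde wz-\sum_iY_{ij}(\widetilde w-t_{ij})\Big]\le\psi_j(z;y).
$$

**Part (b).** For $\lambda\ge1$, let $\psi_j^\lambda$ be (3) with $c_j^{\rm u}$ and all $t_{ij}$ multiplied by $\lambda$. It is nonnegative, nondecreasing in $\lambda$, convex in the schedule, and at most $\lambda\bar cz$. From now on, $\lambda=e^a$ and $M=\Lambda/a$. Note that $\Lambda\ge3$ and $\eta\le a/24$.

*Step 1: smoothing.* The dilated schedule $y^\tau(s)=y(e^{-\tau}s)$ has cumulative shipments $e^\tau Y(e^{-\tau}s)$. For $\tau\in[a,3a]$, it follows that

$$
\psi_j^\lambda(z;y^\tau)\le\psi_j^{e^\tau}(z;y^\tau)=e^\tau\psi_j(z;y)\le e^{3a}\psi_j(z;y).
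$$

Let $\nu(\tau)=A\,(e^{M(a-|\tau-2a|)}-1)$ on $[a,3a]$ and $\nu=0$ elsewhere, with $A$ chosen so that $\int\nu=1$. Then

$$
2aA=\frac{\Lambda}{e^\Lambda-1-\Lambda}\le e^{-\Lambda/2}=\frac{\delta}{|J|}.
$$

The inequality holds because $2\sinh(\Lambda/2)/\Lambda\ge1+\Lambda^2/24\ge1+e^{-\Lambda/2}$ for $\Lambda\ge3$. Define

$$
\bar y_{ij}(s)=(1-\delta)\int y_{ij}^\tau(s)\,\nu(\tau)\,d\tau+\delta\,\frac{C_io_i}{|J|}.
$$

This is a mixture of schedules. Convexity and $\lambda\le3$ give

$$
\psi_j^\lambda(z;\bar y)\le e^{3a}\psi_j(z;y)+3\delta\bar cz. \tag{A.3}
$$

As a function of $\zeta=\log s$, the integral above is the convolution of a bounded function with $\nu$. The density $\nu$ is Lipschitz, and $|\nu'|=M(\nu+A)$ almost everywhere on $[a,3a]$. Therefore

$$
\Big|\frac{d}{d\zeta}\bar y_{ij}(e^\zeta)\Big|\le(1-\delta)M\Big(\int y_{ij}^\tau(e^\zeta)\nu(\tau)\,d\tau+2aA\,C_io_i\Big)\le M\,\bar y_{ij}(e^\zeta).
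$$

Since $(1+8\eta)^M\le e^{8\eta M}\le\lambda$, we obtain

$$
\bar y_{ij}(s')\le\lambda\,\bar y_{ij}(s)\qquad\text{whenever }s,s'>0\text{ and }\max\{s/s',s'/s\}\le1+8\eta. \tag{A.4}
$$

*Step 2: averaging.* Let $\widetilde y$ be the average of $\bar y$ over the cells determined by the points $g_1(1+\eta)^k$, $k\in\mathbb Z$. Fix $w>0$, and let $[g,g+\Delta)$ be its cell, so that $\Delta=\eta g$. Let $\widetilde w\in\{g,g+\Delta\}$ be random with mean $w$. Dropping the indices $ij$, we have $\widetilde Y(w)=\mathbb E[\bar Y(\widetilde w)]$. We claim that

$$
\widetilde Y(w-t)\ge\mathbb E[\bar Y(\widetilde w-\lambda t)]\qquad\text{for all }t\ge0. \tag{A.5}
$$

Suppose first that $(\lambda-1)t\ge2\Delta$. Then $\widetilde w-\lambda t\le w-t-\Delta$. All cells up to that of $w$ have length at most $\Delta$, so $\widetilde Y(w-t)\ge\bar Y(w-t-\Delta)$. This also holds when $w-t\le0$. Monotonicity of $\bar Y$ gives (A.5).

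Suppose next that $(\lambda-1)t<2\Delta$. Then $t<2\eta g/a\le g/12$. For $t'\in[0,t]$, the cell of $w-t'$ and both values of $\widetilde w-\lambda t'$ lie in

$$
[\,w-t'-3\Delta,\ w-t'+\Delta\,].
$$

This interval has length $4\eta g$, and its left end is at least $g(1-\tfrac1{12}-\tfrac18)\ge g/2$. The ratio of its ends is thus at most $1+8\eta$. By (A.4), $\widetilde y(w-t')\le\lambda\,\bar y(\widetilde w-\lambda t')$. Integrating over $t'\in[0,t]$ gives

$$
\widetilde Y(w)-\widetilde Y(w-t)\le\bar Y(\widetilde w)-\bar Y(\widetilde w-\lambda t).
$$

Taking expectations proves (A.5).

If $0<w\le c_j^{\rm u}$, then $\widetilde w\le(1+\eta)w\le\lambda c_j^{\rm u}$. Hence (A.5) yields

$$
wz-\sum_i\widetilde Y_{ij}(w-t_{ij})\le\mathbb E\Big[\widetilde wz-\sum_i\bar Y_{ij}(\widetilde w-\lambda t_{ij})\Big]\le\psi_j^\lambda(z;\bar y).
$$

The left side is zero at $w=0$. So $\psi_j(z;\widetilde y)\le\psi_j^\lambda(z;\bar y)$.

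*Step 3: the first cell.* Obtain $\widehat y\in\mathcal Y_G(o)$ by averaging $\widetilde y$ over $[0,g_1)$ and setting it to zero from $g_L$ on. Then $\widehat Y=\widetilde Y$ on $[g_1,g_L]$, so $\widehat Y(s)\ge\widetilde Y(s-g_1)$ for all $s\le g_L$. Comparing $w$ in (3) for $\widehat y$ with $(w-g_1)^+$ in (3) for $\widetilde y$ gives

$$
\psi_j(z;\widehat y)\le\psi_j(z;\widetilde y)+g_1z.
$$

Since $g_1=\delta\bar c$, Step 2 and (A.3) complete the proof. ∎

### Appendix A.3. Proof of Proposition 3

**Part (a).** Fix $y^r\in\mathcal Y_G(o)$ and dualize the $K$ moment constraints with multipliers $\gamma\ge0$. The tuples of distributions on the boxes $\mathcal S^r$ form a convex, weakly compact set, and all integrands are continuous. By Sion's theorem, the supremum in (4) equals

$$
\inf_{\gamma\ge0}\Big\{\sigma^\top\gamma+\sum_r\pi_r\sum_j\max_{z\in\mathcal S_j^r}\Big[\psi_j(z;y^r)-\sum_k\gamma_kh_{kj}^r(z)\Big]\Big\}.
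$$

The function maximized in (3) is piecewise linear in $w$ with breakpoints in $B_j$, so $w$ may be restricted to $B_j$. Thus $W_G(o)$ is the right side of (4) with schedules restricted to $\mathcal Y_G(o)$. Proposition 1 gives $W(o)\le W_G(o)$. For the upper bounds, apply Proposition 2 to each minimizing schedule in (4) and use $\sum_jd_j\le D$.

**Part (b).** Fix $r$, $j$, $w\in B_j$, and one piece $[z_0,z_1]$. Constraint (5c) requires a polynomial in $z$, with coefficients affine in the variables, to be nonnegative on this piece. If the polynomial is linear or $z_0=z_1$, it suffices to check the endpoints. Otherwise write it as

$$
b_0(z_1-z)^2+2b_1(z_1-z)(z-z_0)+b_2(z-z_0)^2,
$$

where $b_0,b_1,b_2$ are affine in the variables. It is nonnegative on the piece exactly when $b_0,b_2\ge0$ and $b_1\ge-\sqrt{b_0b_2}$. With one new variable $b_3$, this reads $b_0,b_2\ge0$, $b_3^2\le b_0b_2$, and $b_1+b_3\ge0$. These are one rotated second-order cone constraint and one linear constraint. There are at most $qR|J|(|I|L+2)$ such blocks. ∎

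### Appendix A.4. Proof of Theorem 1

**Part (a).** Let $\omega(\theta)=\max\{1/\kappa,\min\{\theta,1-\theta\}\}$. Every function $\ell$ in (7) is affine and positive on $[0,1]$, so its slope satisfies $|\ell'|\min\{\theta,1-\theta\}\le\ell(\theta)$. The cap and Assumption 1 give $|\ell'|\le\bar cD\le\kappa\ell(\theta)$. Hence $|\ell'|\le\ell(\theta)/\omega(\theta)$. For each recorded $\ell$ and all $\theta,\theta'\in[0,1]$, it follows that

$$
\ell(\theta')\ge\widetilde v(\theta)\Big(1-\frac{|\theta-\theta'|}{\omega(\theta)}\Big). \tag{A.6}
$$

Indeed, if the bracket is nonnegative we use $\ell(\theta)\ge\widetilde v(\theta)$, and otherwise we use $\ell(\theta')>0$.

Let $\theta_-<\theta_+$ be consecutive solved parameters and let $\theta\in[\theta_-,\theta_+]$. Write $\Delta_-=\theta-\theta_-$ and $\Delta_+=\theta_+-\theta$. The value $\widehat v(\theta)$ is at least the linear interpolation of the two recorded lower bounds. By (7) and (A.6),

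$$
\widehat v(\theta)\ge\Big(1-\frac\varepsilon2\Big)\widetilde v(\theta)\Big(1-\frac{2\Delta_-\Delta_+}{(\Delta_-+\Delta_+)\,\omega(\theta)}\Big).
$$

If $\min\{\Delta_-,\Delta_+\}\le\varepsilon\omega(\theta)/4$, the right side is at least $(1-\varepsilon/2)^2\widetilde v(\theta)\ge(1-\varepsilon)\widetilde v(\theta)$. So any $\theta$ solved in step 3 is at distance greater than $\varepsilon\omega(\theta)/4$ from all earlier parameters.

Put $\Omega(\theta)=\int_0^\theta ds/\omega(s)$. Since $\omega$ is 1-Lipschitz, it is at most $5\omega(\theta)/4$ within distance $\varepsilon\omega(\theta)/4$ of $\theta$. The $\Omega$-value of a new parameter therefore differs from all earlier ones by at least $\varepsilon/5$. Also, $\Omega(1)=2+2\log(\kappa/2)$ lies between $2$ and $2(1+\log\kappa)$. The number of solves is thus at most $1+5\Omega(1)/\varepsilon\le1+10(1+\log\kappa)/\varepsilon$.

**Part (b).** In Proposition 2(b), take

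$$
a=\frac{\varepsilon}{24},\qquad\delta=\frac{\varepsilon}{32\kappa},\qquad\eta=\frac1{\lceil8\Lambda/a^2\rceil}.
$$

Then $L=1+\lceil\log(1/\delta)/\log(1+\eta)\rceil$ has the stated order. Assumption 1 gives $4\delta\bar cD\le\varepsilon v^\star(\theta)/8$. By Proposition 3(a),

$$
v^\star(\theta)\le v_G(\theta)\le(e^{\varepsilon/8}+\varepsilon/8)\,v^\star(\theta)\le e^{\varepsilon/4}v^\star(\theta).
$$

For integer costs and the uniform grid, $v_G=v^\star$, so the same bounds hold.

Take a feasible point of (6) whose value $V$ satisfies $(1-\varepsilon/4)V\le v_G(\theta)$. Let $\varphi^{\rm SP}$ be its average sample cost and $\varphi^{\rm DRO}$ its value of (5a), both capped at $\bar cD$. These are valid upper bounds by Proposition 3(a), and $\ell(\theta)\le V$. With $\underline v=(1-\varepsilon/2)V$,

$$
(1-\varepsilon/2)\,\ell(\theta)\le\underline v\le e^{-\varepsilon/4}(1-\varepsilon/4)V\le v^\star(\theta).
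$$

This is (7) with $\varepsilon'=\varepsilon/2$.

**Part (c).** The copies of (1) contribute $O(N|I||J|)$ variables and constraints, and (5b) contributes $O(K+RL|I||J|)$. Proposition 3(b) accounts for the rest. ∎

### Appendix A.5. Proof of Theorem 2

**Part (a).** Let $I=\{0,\dots,n-1\}$, $C_i=c_i^{\rm f}=2^i$, and $\mathcal O=\{0,1\}^n\setminus\{0\}$. Transportation is free and the unit penalty is $4^n$. Take $\mathcal S=[0,2^{n+1}]$, one sample equal to $1$, and $\mathcal F=\{\mathbb P:\mathbb E[d^2]\le4\}$. Since $v^\star\ge1$, we may take $\kappa=2^{3n+1}$.

A decision is determined by its total capacity $k\in\{1,\dots,2^n-1\}$. We have $(z-k)^+\le z^2/(4k)$, with equality at $0$ and $2k$. The law with mass $k^{-2}$ at $2k$ and the rest at $0$ lies in $\mathcal F$. Hence

$$
f(o;\theta)=k+\theta\,4^n/k,
$$

and capacity $k$ is the unique optimum at $\theta=k^2/4^n$.

Let each solve return an optimal $o$, the exact function $\ell=f(o;\cdot)$, and $\underline v=(1-\varepsilon)v^\star(\theta)$. This satisfies (7) with $\varepsilon'=\varepsilon$. The function $(1-\varepsilon)v^\star$ is concave and nondecreasing, so $\widehat v\le(1-\varepsilon)v^\star$ throughout. Termination then requires $\widetilde v=v^\star$. This happens only after all $2^n-1$ decisions have been returned.

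**Part (b).** Each customer has two pairs of sites of its own. Listing each site as (unit cost, capacity), they are as follows.

| Pair | Sites | Total fixed cost |
|---|---|---|
| 0 | $(0,3)$ and $(12,9)$ | 5 |
| 1 | $(4,7)$ and $(24,5)$ | 1 |

Serving any other customer costs $25$ per unit, and the penalty is $26$. The set $\mathcal O$ opens exactly one pair $b_j\in\{0,1\}$ for each customer $j$. Let $\mathcal S=[0,12]^n$, $\mu_j=3$, and $\sigma_j=18$. The sample is irrelevant at $\theta=1$.

Each open pair can serve its customer fully at a unit cost of at most $24$. So optimal recourse uses neither other customers' sites nor shortages. The cost of customer $j$ with demand $z$, including the fixed cost, is $5+\max\{0,12z-36\}$ for pair 0 and $5+\max\{4z-4,24z-144\}$ for pair 1. With $A_0=\{0,6\}$ and $A_1=\{2,12\}$, this gives

$$
(c^{\rm f})^\top o+Q(o,d)=5n+\|d\|_2^2-\sum_j\operatorname{dist}(d_j,A_{b_j})^2. \tag{A.7}
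$$

The weights $(\tfrac12,\tfrac12)$ on $A_0$ and $(\tfrac9{10},\tfrac1{10})$ on $A_1$ both give mean $3$ and second moment $18$. Hence $f(o;1)=23n$ for every $o\in\mathcal O$.

Consider a master problem built from fewer than $e^{n/8}$ scenarios and dual solutions in total. Fix $\rho=0$ and $\gamma=(1,\dots,1)$, so that $m(d)=\|d\|_2^2$. The maximum in a dual cut is then attained at the projection of $w/2$ onto $\mathcal S$, which does not depend on $o$. By weak duality, the primal cut at that point implies the dual cut. Likewise, a Benders cut is implied by the primal cut at its scenario. It thus suffices to satisfy the primal cuts for a fixed set $T\subset\mathcal S$ with $|T|<e^{n/8}$.

Fix $d\in T$. The sets $A_0$ and $A_1$ are at distance $2$, so $\operatorname{dist}(d_j,A_0)^2+\operatorname{dist}(d_j,A_1)^2\ge2$. Choose numbers $0\le e_{j,b}\le\operatorname{dist}(d_j,A_b)^2$ with $e_{j,0}+e_{j,1}=2$. For independent uniform bits $b_j$, the variables $e_{j,b_j}$ are independent, lie in $[0,2]$, and have mean $1$. Hoeffding's inequality gives

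$$
\Pr\Big(\sum_j\operatorname{dist}(d_j,A_{b_j})^2\le\frac n2\Big)\le\exp\Big(-\frac{2(n/2)^2}{4n}\Big)=e^{-n/8}.
$$

By the union bound, some decision $o$ makes this sum exceed $n/2$ for every $d\in T$. By (A.7), $\xi=4.5n-(c^{\rm f})^\top o$ then satisfies all cuts. The master value is at most $22.5n$, while every valid upper bound is at least $23n$. The certified gap is therefore at least $1/46$. Each iteration generates at most one scenario and one dual solution, which proves the claim. ∎

### Appendix A.6. Proof of Theorem 3

Clique interdiction asks, for a graph $H=(V,E)$ and integers $b$ and $k$, whether some $Z\subseteq V$ with $|Z|\le b$ meets every $k$-clique. It is $\Sigma_2^p$-complete (Rutenburg, 1994; see also Grüne and Wulf, 2025, Theorem 6). We may assume $E\ne\emptyset$ and $4\le k\le|V|$. Indeed, joining $H$ to $b+1$ new independent vertices and increasing $k$ by one preserves the answer.

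Let $J=E$ and $\Gamma=k(k-1)/2$. Each vertex has a small site of capacity $1$, which must be open, and an optional large site of capacity $|E|$. Both serve the edges at that vertex at cost $0$ and all other edges at cost $1$. At most $b$ large sites may be open. A depot of capacity $|E|$ must be open and serves every edge at cost $1$. The depot has fixed cost $1$, and all other fixed costs are zero. The penalty is $2$ and the only sample is $0$. Thus $v^\star\ge1$, and $\kappa=2|E|$ is valid.

Let $Z$ be the set of vertices whose large site is open. Then $W(o)$ is the maximum of $Q(o,d)$ over $d\in[0,1]^E$ with $\sum_jd_j\le\Gamma$. By convexity, it is attained at a binary vector. For such a vector, edges meeting $Z$ are served for free. The cost is the least number of remaining demanded edges left unmatched when edges are matched to distinct endpoints. The deficiency form of Hall's theorem gives

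$$
W(o)=\max\big\{|T|-|V(T)|\ :\ T\subseteq E(H-Z),\ |T|\le\Gamma\big\},
$$

where $V(T)$ is the set of endpoints of $T$.

If $H-Z$ contains a $k$-clique, then $W(o)\ge\Gamma-k$. Otherwise, consider any admissible $T$ and let $r=|V(T)|$.

- If $r>k$, then $|T|-r\le\Gamma-k-1$.
- If $r=k$, then $|T|\le\Gamma-1$.
- If $r<k$, then $|T|-r\le r(r-3)/2<k(k-3)/2=\Gamma-k$.

In all three cases $|T|-r\le\Gamma-k-1$. Hence $v^\star(1)\le\Gamma-k$ for yes-instances and $v^\star(1)\ge\Gamma-k+1$ for no-instances.

Take $\varepsilon=1/\Gamma$. For a yes-instance, an upper bound with relative gap at most $\varepsilon$ is at most $(\Gamma-k)\Gamma/(\Gamma-1)<\Gamma-k+1$. For a no-instance, it is at least $\Gamma-k+1$. The bounds therefore decide clique interdiction. ∎

## References

Bazgan, C., Herzel, A., Ruzika, S., Thielen, C., Vanderpooten, D., 2022. An approximation algorithm for a general class of parametric optimization problems. Journal of Combinatorial Optimization 43, 1328–1358.

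Chen, L., Ma, W., Natarajan, K., Simchi-Levi, D., Yan, Z., 2022. Distributionally robust linear and discrete optimization with marginals. Operations Research 70, 1822–1834.

Daskalakis, C., Diakonikolas, I., Yannakakis, M., 2013. How good is the Chord algorithm? arXiv:1309.7084.

Eisner, M.J., Severance, D.G., 1976. Mathematical techniques for efficient record segmentation in large shared databases. Journal of the ACM 23, 619–635.

Fleischer, L., Skutella, M., 2007. Quickest flows over time. SIAM Journal on Computing 36, 1600–1630.

Ford, L.R., Fulkerson, D.R., 1958. Constructing maximal dynamic flows from static flows. Operations Research 6, 419–433.

Grüne, C., Wulf, L., 2025. The complexity of blocking all solutions. arXiv:2502.05348.

Hanasusanto, G.A., Kuhn, D., 2018. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. Operations Research 66, 849–869.

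Long, D.Z., Qi, J., Zhang, A., 2024. Supermodularity in two-stage distributionally robust optimization. Management Science 70, 1394–1409.

Lorentz, G.G., 1953. An inequality for rearrangements. American Mathematical Monthly 60, 176–179.

Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. Mathematical Programming 171, 115–166.

Natarajan, K., Padmanabhan, D., Ramachandra, A., 2023. Distributionally robust optimization through the lens of submodularity. Preprint.

Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A., 2026. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552.

Rote, G., 1992. The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48, 337–361.

Rutenburg, V., 1994. Propositional truth maintenance systems: Classification and complexity analysis. Annals of Mathematics and Artificial Intelligence 10, 207–231.

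Saif, A., Delage, E., 2021. Data-driven distributionally robust capacitated facility location problem. European Journal of Operational Research 291, 995–1007.

Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics 8, 171–176.

Tsang, M.Y., Shehadeh, K.S., 2025. On the tradeoff between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. INFORMS Journal on Optimization.

Tsang, M.Y., Shehadeh, K.S., n.d. Algorithmic approaches for identifying the trade-off between pessimism and optimism in a stochastic fixed charge facility location problem. Preprint, Optimization Online.
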